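# Rank-based variable selection in ultra-high-dimensional double generalized linear models with an unknown infinitely divisible response law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We develop rank-based estimation and variable selection for double generalized linear models with log links, a power variance function and a nonnegative response. The response is a scaled subordinator, or a Poisson count with such a rate, and the subordinator is unknown. This covers nonnegative Tweedie, negative binomial and compound Poisson regression, the last with an arbitrary claim-size law.

Suppose that $s$ of the $d$ mean and dispersion coefficients are non-zero, the coefficient vector has bounded norm, and the covariates are well conditioned with two moments. A fraction $\epsilon$ of the observations may be outliers in both response and covariates. Uniformly near any law that is not semistable, and with no moment condition on the response, our estimator has error of order $\sqrt{s\log(ed/s)/n}+\epsilon$. This order cannot be improved even for a known gamma law, and semistable laws must be excluded.

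For independent contamination with a known bound $\epsilon$, we obtain exact selection above a threshold of order $\sqrt{\log(nd)/n}+\epsilon+s\log n/n$. Oracle normality follows when $s\log n=o(\sqrt n)$ and $\epsilon=o(n^{-1/2})$. For a fixed active model with bounded covariates and four response moments, the efficiency loss against quasi-likelihood can be made arbitrarily small. The procedures are not claimed to run in polynomial time.

**KEYWORDS** Double generalized linear models; high leverage points; minimax rate; rank statistics; subordinator; variable selection

## 1. Introduction

Costs, concentrations and counts are often recorded with more candidate predictors than observations. Some predictors change the average response and others change its variability. Generalized linear models (GLMs) [1] describe the first kind of effect. Double generalized linear models (DGLMs) [2] add a regression for the dispersion, and are widely used for insurance claims [3]. One would like to identify both sets of predictors without trusting a parametric law for the response, and without trusting every observation.

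Existing methods meet part of this demand. Moment-based methods, such as extended Poisson–Tweedie regression [4] and the penalized pseudo-likelihood of Xu et al. [5], need no full distribution but are sensitive to outliers. Robust GLM estimators [6–8] resist outliers but are calibrated to a specified family. In the linear model, rank regression [9] needs neither a specified law nor moments. Wang et al. [10] carried it to ultra-high dimension, and Tu et al. [11] to general scores. Gao [12] obtained optimal sparse rates under contamination by regression depth. These results rest on additive errors.

Building on Miakonkana and Abebe [13], Nguelifack and Kemajou-Brown [14] proposed ranking the Pearson residuals of a DGLM, with weights against leverage. They stated an oracle property when the total number $d$ of parameters satisfies $d^5/n\to0$, and raised the ultra-high-dimensional case as an open problem. An obstacle appears already in fixed dimension. For counts and claims, the shape of a Pearson residual changes with the covariates, so Wilcoxon comparisons of these residuals need not be centred at the true parameter (Remark 2.1). Moreover, two moments alone cannot support robust inference, since an arbitrarily small contamination changes them arbitrarily [15].

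We show that the aim of [14] can be reached by using a structure common to the usual nonnegative DGLMs. In these models the covariates act on a baseline law through a change of scale and a convolution power. We leave the baseline unspecified. Dividing an independent exponential variable by the response then turns the convolution power into a proportional hazard. This gives bounded rank statistics that are exactly centred for every baseline. Under the assumptions of Section 3, they yield:

* the minimax estimation rate under contamination, without moments of the response;
* exact selection of both sets of variables, at a threshold of optimal order when $d\ge n$ and $s\log n\le\sqrt{n\log d}$;
* oracle normality when $s\log n=o(\sqrt n)$ and $\epsilon=o(n^{-1/2})$;
* for a fixed active model with bounded covariates and four moments, a variance whose limit, as the bound on influence is relaxed, is at most that of any linear–quadratic estimating equation.

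To our knowledge, no such guarantees were available for the mean and dispersion of count or claim data with an unspecified law.

Several ingredients are borrowed. The link between Laplace transforms and survival functions is standard in frailty theory [16]. The survival model that arises is the extended hazards model [17,18], whose non-identifiability at Weibull baselines corresponds to our stable case. Our statistic is of Gehan type [19], and the supremum over half-spaces follows regression depth [12,20]. The final estimator combines bounded-influence weights [21], sample splitting [22] and a variance-minimizing correction in the spirit of [23].

Section 2 introduces the model and the procedures, and Section 3 states the results. Section 4 comments on implementation, Section 5 treats two applications, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Rank-based estimation and selection

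### 2.1. Model and notation

An observation is $O=(W,y)$, where $y\ge0$ and $W=(X,Z)\in\mathbb R^p\times\mathbb R^q$. The vectors $X$ and $Z$ may share components, and neither contains an intercept. Put $d=p+q$ and $\gamma=(\theta,\beta)$. For a known variance power $\xi\in\mathbb R$, define

$$\log a_\gamma(W)=(\xi-1)X^{\mathrm T}\theta+Z^{\mathrm T}\beta,\qquad \log t_\gamma(W)=(2-\xi)X^{\mathrm T}\theta-Z^{\mathrm T}\beta. \tag{1}$$

Let $L$ be a subordinator, that is, a nondecreasing Lévy process, independent of $W$. Its unknown Laplace exponent $\Psi$ satisfies $Ee^{-uL(t)}=e^{-t\Psi(u)}$. With $a$ and $t$ evaluated at the true parameter $\gamma_0$, we consider two models:

$$\text{amounts: } y=aL(t),\qquad\qquad \text{counts: } y\mid W,L\sim\mathrm{Poisson}\{aL(t)\}. \tag{2}$$

Suppose for a moment that $L(1)$ has mean $\kappa_1$ and variance $\kappa_2$, and put

$$\mu=\kappa_1e^{X^{\mathrm T}\theta_0},\qquad \phi=\kappa_2\kappa_1^{-\xi}e^{Z^{\mathrm T}\beta_0}.$$

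Then $y$ has conditional mean $\mu$. Its conditional variance is $\phi\mu^\xi$ for amounts and $\mu+\phi\mu^\xi$ for counts. Thus $\theta$ and $\beta$ are the mean and dispersion slopes, and the intercepts are absorbed in $\Psi$.

If $L(1)$ is Tweedie with power $\xi\ge1$, the scaling and convolution rules for that family [24] show that the amounts model is exactly the Tweedie DGLM. This includes the gamma and inverse Gaussian DGLMs. Model (2) also makes sense when no moments exist.

We write $S_0$ for the support of $\gamma_0$, $s=|S_0|$, and $\mathbb R^S$ for the vectors supported on $S$. Vector norms are Euclidean, $\|\gamma\|_0$ is the size of the support, and $n\ge6$.

**Remark 2.1:** Let $L$ be compound Poisson with unit jump rate and finite variance. Take two amounts with the same mean, with $t_1<t_2$ and $t_1+t_2<\log2$. Both are zero with probability $e^{-t_1-t_2}>1/2$. Their Pearson residuals are then $-\kappa_1\sqrt{t_i/\kappa_2}$. So at the true parameter, the first residual outranks the second with probability greater than $1/2$.

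### 2.2. The rank statistics and the penalized estimator

Attach to each response an auxiliary time $T$, independently across observations:

* For amounts, $T$ is a standard exponential variable divided by $y$, and we set $\tau=\infty$.
* For counts, $T$ is the minimum of $y$ uniform variables on $(0,1)$, and we set $\tau=1$.

In both cases $T=\infty$ when $y=0$. For $u<\tau$, the function $G(u,y)=P(T>u\mid y)$ equals $e^{-uy}$ or $(1-u)^y$, respectively. Hence the aligned time $T^\gamma=a_\gamma(W)T$ satisfies, in both models,

$$P(T^{\gamma_0}>u\mid W)=\exp\{-t\,\Psi(u)\},\qquad u<\tau a. \tag{3}$$

For amounts with no atom at zero, the variables $\Psi(T_i^{\gamma_0})$ are therefore conditionally exponential with rates $t_i$. The ranks of the aligned times then have a law that does not depend on $\Psi$.

For two observations write $a_i=a_\gamma(W_i)$, $t_i=t_\gamma(W_i)$ and $\pi=t_1/(t_1+t_2)$. We compare their ranks up to a horizon $u\in(0,\infty)$ and average out the auxiliary randomness:

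$$r_{\gamma,u}(O_1,O_2)=E\Big[1\{T_1^\gamma\wedge T_2^\gamma\le u\wedge\tau a_1\wedge\tau a_2\}\big(1\{T_1^\gamma<T_2^\gamma\}-\pi\big)\,\Big|\,O_1,O_2\Big].$$

For amounts, with $e_i=y_i/a_i$, this is

$$r_{\gamma,u}=\big(1-e^{-u(e_1+e_2)}\big)\Big(\frac{e_1}{e_1+e_2}-\frac{t_1}{t_1+t_2}\Big),$$

read as zero when $e_1+e_2=0$. Always $|r_{\gamma,u}|\le1$. The hazards in (3) are proportional, so $E[r_{\gamma_0,u}\mid W_1,W_2]=0$ for every $\Psi$; see (7) below.

Let $\mathcal A_S$ consist of the triples $\alpha=(H,H',u)$ in which $H$ and $H'$ are half-spaces of $\mathbb R^d$ with normal vectors in $\mathbb R^S$. Define

$$k_{\gamma,\alpha}(O_1,O_2)=1_H(W_1)1_{H'}(W_2)\,r_{\gamma,u}(O_1,O_2),\qquad U_n(\gamma;\alpha)=\frac1{n(n-1)}\sum_{i\ne j}k_{\gamma,\alpha}(O_i,O_j).$$

This is a two-sample rank statistic comparing the observations in $H$ with those in $H'$. One observation can change it by at most $4/n$, whatever its leverage.

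Put $\mathrm{pen}(k)=2C_0\sqrt{k\log(ed/k)/n}$ and $\mathrm{pen}(0)=0$, where $C_0$ is the absolute constant in Lemma A.3. The penalized criterion is

$$D_n(\gamma)=\max_{\emptyset\ne S\supseteq\mathrm{supp}(\gamma)}\Big\{\sup_{\alpha\in\mathcal A_S}|U_n(\gamma;\alpha)|-\mathrm{pen}(|S|)\Big\}+2\,\mathrm{pen}(\|\gamma\|_0). \tag{4}$$

Let $\widehat\gamma$ minimize $D_n$ over $\|\gamma\|\le R$, with $R$ as in Section 3. All minimizations are understood up to an error $1/n$.

### 2.3. Contrasts and the selection rule

A *weight* $w$ is a finitely supported signed measure on $\mathcal A_S$, with total variation $\|w\|$. Every quantity indexed by $\alpha$ is extended linearly to $w$.

Fix $K\ge1$ and the contamination bound $\epsilon$. Split the sample into two halves, with statistics $U^{(1)}$ and $U^{(2)}$. Given $S$, a unit vector $v\in\mathbb R^S$ and $x\ge1$, put

$$\rho^2=\frac{|S|\log n+x}{n}+\epsilon .$$

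We estimate $v^{\mathrm T}\gamma_0$ in three steps.

**Step 1.** Let $\tilde\gamma$ minimize $\sup_{\alpha\in\mathcal A_S}|U^{(1)}(\gamma;\alpha)|$ over $\gamma\in\mathbb R^S$ with $\|\gamma\|\le R$.

**Step 2.** Call $w$ feasible if $\|w\|\le K$ and, for all unit vectors $h\in\mathbb R^S$,

$$|U^{(1)}(\tilde\gamma+\rho h;w)-U^{(1)}(\tilde\gamma;w)-\rho\,v^{\mathrm T}h|\le K^2\rho^2 .$$

Among feasible weights, let $\widehat w$ minimize

$$\widehat\sigma^2(w)=\frac1{n_1}\sum_i\Big[\frac1{n_1-1}\sum_{j\ne i}\{k_{\tilde\gamma,w}(O_i,O_j)+k_{\tilde\gamma,w}(O_j,O_i)\}\Big]^2,$$

where the sums run over the first half, of size $n_1$. Put $\widehat w=0$ if no weight is feasible.

**Step 3.** Compute $v^{\mathrm T}\tilde\gamma-U^{(2)}(\tilde\gamma;\widehat w)$. Repeat with the halves exchanged, and call the average $\widehat\Delta(S,v,x)$.

For selection, fix a constant $C_\lambda$ and set

$$\lambda_k=C_\lambda\Big\{\sqrt{\frac{\log(nd)}n}+\epsilon+\frac{k\log n}n\Big\}.$$

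Call $S$ *adequate* if

$$\widehat\Delta\big(S\cup J,\,v,\,4|J|\log(nd)\big)\le\sqrt{|J|}\,\lambda_{|S|}$$

for every non-empty $J$ disjoint from $S$ and every $v\in\mathbb R^J$ whose entries on $J$ are $\pm|J|^{-1/2}$. The full set is always adequate. Let $\widehat S$ be an adequate set of smallest size.

## 3. Consistency, asymptotic distribution and optimality

A law with Laplace exponent $\Psi$ is *semistable* if $\Psi(c_1u)=c_2\Psi(u)$ for all $u>0$, for some $c_1,c_2>0$ with $c_1\ne1$. Examples are the point masses and the positive strictly stable laws.

Fix $R\ge1$ and a weakly compact set $\mathcal L$ of infinitely divisible laws on $[0,\infty)$, none of them semistable. We use four assumptions.

* **A1.** $\|\gamma_0\|\le R$.
* **A2.** For $V\in\{X,Z\}$, an independent copy $V'$ and every unit vector $v$, we have $E(v^{\mathrm T}V)^2\le R^2$ and $E|v^{\mathrm T}(V-V')|\ge1/R$.
* **A3.** The law of $L(1)$ is within Lévy distance $c_*$ of $\mathcal L$, where $c_*=c_*(\mathcal L,R,\xi)>0$ is given by Lemma A.2.
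* **A4.** There are independent pairs $(O_i,O_i^*)$, $i\le n$, such that the $O_i^*$ are identically distributed according to (2), the $O_i$ are observed, and $\sum_iP(O_i\ne O_i^*)\le\epsilon n$.

Constants $c,C$ depend only on $(\mathcal L,R,\xi)$, and $C_K$ may also depend on $K$. None depends on $n$, $d$ or $s$.

**Remark 3.1:** The set $\mathcal L$ may be a single law. Every non-degenerate infinitely divisible law on $[0,\infty)$ with finite mean qualifies. Indeed, $\Psi(u)/u\to\kappa_1$ as $u\to0$, so semistability would force $c_2=c_1$ and then $\Psi(u)=\kappa_1u$. The neighbourhood in A3 contains laws with arbitrarily heavy tails. Assumption A4 covers Huber contamination and arbitrary fixed outliers, in $W$ as well as in $y$.

Our first result is the rate of estimation.

**Theorem 3.1:** *Under A1–A4, for every $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\|\widehat\gamma-\gamma_0\|\le C\Big\{\sqrt{\frac{s\log(ed/s)+x}{n}}+\epsilon\Big\}.$$

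*The bound also holds if an adversary replaces at most $\epsilon n$ observations after seeing the sample.*

For selection, a smaller signal suffices, and no irrepresentability condition is needed.

**Theorem 3.2:** *Assume A1–A4. There is $K_0=K_0(\mathcal L,R,\xi)$ with the following property. If $K\ge K_0$, $C_\lambda\ge C_K$ and $\min_{j\in S_0}|\gamma_{0j}|>2\lambda_s$, then $P(\widehat S=S_0)\ge1-C/n$.*

To describe the limit law, let $M(\gamma;\alpha)=Ek_{\gamma,\alpha}(O_1^*,O_2^*)$. Let $\dot M(\alpha)$ be its gradient at $\gamma_0$, and $\dot M_S(\alpha)$ the projection of that gradient on $\mathbb R^S$. For weights on $\mathcal A_{S_0}$, define

$$\psi_w(o)=E\{k_{\gamma_0,w}(o,O^*)+k_{\gamma_0,w}(O^*,o)\},\qquad \sigma_K^2(v)=\inf\{E\psi_w^2:\ \|w\|\le K,\ \dot M_{S_0}(w)=v\}.$$

This variance depends only on the law of the response and the active covariates.

**Theorem 3.3:** *Let the conditions of Theorem 3.2 hold as $n\to\infty$, with $K$ fixed, $s\log n=o(\sqrt n)$ and $\epsilon=o(n^{-1/2})$. For any sequence of unit vectors $v\in\mathbb R^{S_0}$,*

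$$\sqrt n\{\widehat\Delta(\widehat S,v,\log n)-v^{\mathrm T}\gamma_0\}=-\frac1{\sqrt n}\sum_{i=1}^n\psi^*(O_i^*)+o_p(1),$$

*where $E\psi^*=0$, $|\psi^*|\le2K$ and $E\psi^{*2}=\sigma_K^2(v)$. The Lévy distance between the law of the left side and $\mathcal N(0,\sigma_K^2(v))$ tends to zero. Moreover, $\widehat\sigma^2(\widehat w)-\sigma_K^2(v)\to0$ in probability.*

The estimator may be defined arbitrarily on the vanishing event $v\notin\mathbb R^{\widehat S}$.

We next compare $\sigma_K^2$ with the non-robust methods. An oracle who knows $S_0$ may estimate $(\gamma_{S_0},\kappa_1,\kappa_2)$ from

$$\sum_iA(W_i)\begin{pmatrix}y_i-\mu_i\\ (y_i-\mu_i)^2-\mathrm{Var}(y_i\mid W_i)\end{pmatrix}=0. \tag{5}$$

Here $A$ is an $(s+2)\times2$ matrix function of the active covariates, which may depend smoothly on the parameters. Quasi-likelihood for the mean with pseudo-likelihood for the dispersion has this form, as do the optimal quadratic estimating equations. Let $\sigma_A^2(v)$ be the resulting sandwich variance for $v^{\mathrm T}\gamma$.

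**Theorem 3.4:** *Fix a model satisfying A1–A3, with bounded active covariates and $EL(1)^4<\infty$. Suppose that, at the true parameter, $A$ is bounded and (5) has a non-singular expected Jacobian. Then for every unit vector $v\in\mathbb R^{S_0}$,*

$$\lim_{K\to\infty}\sigma_K^2(v)\le\sigma_A^2(v).$$

**Remark 3.2:** In a Tweedie DGLM with $\xi>1$, the likelihood score for the mean is the quasi-score, and it is orthogonal to the dispersion score [2,3]. For contrasts of $\theta$, the limit in Theorem 3.4 is then at most the variance of the maximum likelihood estimator that knows both the family and $S_0$.

The last theorem shows what cannot be improved.

**Theorem 3.5:** *Consider either model in (2).*

*(a) Let $L$ be the standard gamma process, known to the statistician. Let $W\sim\mathcal N(0,I_d)$ and $1\le s\le d/4$. There is $c=c(\xi)>0$ such that every estimator has error at least*

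$$c\min\Big\{1,\sqrt{s\log(ed/s)/n}+\epsilon\Big\}$$

*with probability at least $c$, for some $\gamma_0$ with $\|\gamma_0\|\le1$ and $\|\gamma_0\|_0\le s$ and some contamination satisfying A4. Likewise, every selector is wrong with probability at least $c$ for some such contamination and some such $\gamma_0$ whose non-zero entries are all at least $c\min\{1,\sqrt{\log d/n}+\epsilon\}$.*

*(b) If $L(1)$ is semistable then, for $R$ large enough, there is a design satisfying A2 under which $0$ and some $\gamma\ne0$ satisfying A1 give the same law of $O$.*

## 4. Implementation

### 4.1. Computation

No random times need to be generated. The kernel is explicit for amounts, and for counts it is the integral of a polynomial in one variable; see (11). Step 2 is a convex problem in $w$. However, criterion (4), Step 1 and the search over supports are not convex, and we make no claim of polynomial running time.

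### 4.2. Tuning constants and weights

The estimator $\widehat\gamma$ needs only the radius $R$ and an absolute constant. It adapts to $s$, $\epsilon$ and $\Psi$. The selector also needs the bound $\epsilon$ and sufficiently large constants $K$ and $C_\lambda$, but it does not need $s$.

The constant $K$ bounds the influence of an observation, so it governs the trade between robustness and efficiency. No estimate of the location or scatter of the covariates is required.

## 5. Applications

### 5.1. Extra-Poisson counts

Take the count model with $\xi=1$ and $L$ the standard gamma process. Then $y$ is negative binomial with variance $\mu(1+a)$, where $\log a=Z^{\mathrm T}\beta$. This is the family simulated in [5,14], except that the log link is placed on $a$ rather than on $1+a$.

Theorems 3.1–3.3 remain valid for the same rank statistics when the gamma law is replaced by any other non-semistable infinitely divisible law on $[0,\infty)$. Examples are the Poisson–inverse Gaussian and Neyman type A models, and mixing laws with infinite variance. Covariates drawn from a fixed mixture of a well-conditioned centred Gaussian law and a standard multivariate $t_3$ law satisfy A2.

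### 5.2. Aggregate insurance claims

Let the number of claims be Poisson with mean proportional to $t$. Let the claims be $aJ_1,aJ_2,\dots$, where the $J_k$ are independent with an arbitrary common law on $(0,\infty)$. Only the total is observed. The Tweedie DGLM of [3] is the case of gamma claims.

Here $\Psi$ is bounded and strictly increasing, so it is never semistable. Theorems 3.1–3.3 therefore apply to every claim-size law, including Pareto laws with infinite mean. By (1), they also determine the effects of the covariates on claim frequency and on claim size from the totals alone.

## 6. Discussion

For the nonnegative DGLMs in (2), the aligned times play the part that residuals play in linear rank regression. Their ranks remove the unknown law exactly, and the resulting statistics resist outliers in both the response and the design.

The results have limits. They concern log links and power variance functions, and they do not cover real-valued responses such as the normal DGLM. The constants come from a compactness argument and are not explicit. We report no numerical study. We do not know whether the term $s\log n/n$ in the selection threshold is necessary, or whether $\lim_K\sigma_K^2$ is the semiparametric bound for the dispersion coefficients.

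## Appendix. Preliminaries and proofs

Expectations of kernels refer to uncontaminated observations. For $\gamma=\gamma_0+h$, write $a_i,t_i$ for the values of (1) at $\gamma$, and $a_i^0,t_i^0$ for those at $\gamma_0$. Put

$$\zeta_i=(\log a_i^0,\log t_i^0),\qquad \eta_i=(\delta_i,b_i)=(\log a_i,\log t_i)-\zeta_i,\qquad \bar\eta=\|\eta_1\|+\|\eta_2\|.$$

The linear map in (1) has determinant $-1$, so A1 and A2 give

$$E\|\zeta_1\|^2\le C,\qquad E\bar\eta^2\le C\|h\|^2,\qquad E\|\eta_1-\eta_2\|\ge c\|h\|. \tag{6}$$

**Lemma A.1:** *Under A2, for every $\Psi$, $h$ and $\alpha$,*

$$E(k_{\gamma_0+h,\alpha}-k_{\gamma_0,\alpha})^2\le C\|h\|^2,\qquad |M(\gamma_0+h;\alpha)-\dot M(\alpha)^{\mathrm T}h|\le C\|h\|^2 .$$

**Proof:** Given $y>0$, the density of $\log T$ at $\omega$ is $ye^\omega\exp(-ye^\omega)$ for amounts and $ye^\omega(1-e^\omega)^{y-1}1\{\omega<0\}$ for counts. Both are at most $1$.

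The events defining $r_{\gamma,u}$ compare $\log T_i$ or $\log T_1-\log T_2$ with thresholds that move by at most $2\bar\eta$ between $\gamma_0$ and $\gamma$. Comparisons involving $T_i=\infty$ do not change, and $\pi$ changes by at most $\bar\eta$. Hence $|r_{\gamma,u}-r_{\gamma_0,u}|\le C\bar\eta$, which gives the first bound.

For the second, put

$$\bar F_i(\omega)=\exp\{-t_i^0\Psi(e^\omega)\},\qquad f_i=-\bar F_i',\qquad \ell(\omega)=e^\omega\Psi'(e^\omega),\qquad \bar\omega=\log(u\wedge\tau a_1\wedge\tau a_2).$$

By (3), $\log T_i^\gamma$ has conditional survival function $\bar F_i(\omega-\delta_i)$ for $\omega<\bar\omega$. Therefore $E[r_{\gamma,u}\mid W_1,W_2]=\int_{-\infty}^{\bar\omega}g$, where

$$\begin{aligned}g(\omega)&=(1-\pi)f_1(\omega-\delta_1)\bar F_2(\omega-\delta_2)-\pi f_2(\omega-\delta_2)\bar F_1(\omega-\delta_1)\\&=\frac{t_1t_2}{t_1+t_2}\bar F_1(\omega-\delta_1)\bar F_2(\omega-\delta_2)\big\{e^{-b_1}\ell(\omega-\delta_1)-e^{-b_2}\ell(\omega-\delta_2)\big\}.\end{aligned} \tag{7}$$

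This vanishes when $\eta_1=\eta_2=0$. Its linear part in $(\eta_1,\eta_2)$ is

$$\dot g(\omega)=-\frac{t_1^0t_2^0}{t_1^0+t_2^0}\bar F_1(\omega)\bar F_2(\omega)\big\{(\delta_1-\delta_2)\ell'(\omega)+(b_1-b_2)\ell(\omega)\big\}. \tag{8}$$

Now $\bar F_i(\omega)=E\exp\{-e^\omega L(t_i^0)\}$ is a mixture of translates of $\exp(-e^\omega)$ and the constant $1$. Thus $f_i,f_i',f_i''$ have $L^1$ and $L^\infty$ norms bounded by an absolute constant. Also, $\pi$ is a logistic function of $b_1-b_2$. By the first line of (7), the first and second partial derivatives of $g$ in $(\eta_1,\eta_2)$ are bounded in $L^1(d\omega)$ and in $L^\infty$. Hence

$$\sup|g|+\int|g|+\int|\dot g|\le C\bar\eta,\qquad \int|g-\dot g|\le C\bar\eta^2. \tag{9}$$

Let $\bar\omega_0$ be the value of $\bar\omega$ at $\gamma_0$. Since $|\bar\omega-\bar\omega_0|\le\bar\eta$, we obtain

$$\Big|\int_{-\infty}^{\bar\omega}g-\int_{-\infty}^{\bar\omega_0}\dot g\Big|\le C\bar\eta^2 .$$

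The second bound follows from (6), with $\dot M(\alpha)^{\mathrm T}h=E[1_H(W_1)1_{H'}(W_2)\int_{-\infty}^{\bar\omega_0}\dot g]$. ■

The next lemma shows that the ranks separate the mean from the dispersion, with constants free of the dimension.

**Lemma A.2:** *There are $c_*,c>0$ such that, under A1–A3, for all non-empty $S\supseteq S_0$ and all $h\in\mathbb R^S$ with $\|h\|\le2R$,*

$$\sup_{\alpha\in\mathcal A_S}|\dot M(\alpha)^{\mathrm T}h|\ge c\|h\|,\qquad \sup_{\alpha\in\mathcal A_S}|M(\gamma_0+h;\alpha)|\ge c\|h\|.$$

*Moreover, every $v\in\mathbb R^S$ equals $\dot M_S(w)$ for some weight with $\|w\|\le2\|v\|/c$.*

**Proof:** The first bound is homogeneous in $h$. By Lemma A.1, it implies the second for $\|h\|\le r_0$, where $r_0>0$ is a constant. It therefore suffices to prove the first for $\|h\|=1$, and then the second for $r_0\le\|h\|\le2R$. One argument covers both cases.

Suppose the bound in question fails for every $c_*$ and $c$. Then there is a sequence of models of one type, possibly of growing dimension, along which the supremum and the Lévy distance to $\mathcal L$ both tend to zero.

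By (6) and compactness, we may assume that the four-dimensional vectors $(\zeta_i,\eta_i)$ converge in law and that the law of $L(1)$ converges to a member of $\mathcal L$. The Laplace exponents and their derivatives then converge locally uniformly on $(0,\infty)$. By (6) and uniform integrability, $P(\eta_1\ne\eta_2)>0$ in the limit.

In the two cases, respectively, let

$$g^\circ=\dot g\,1\{e^\omega\le\tau a_1^0\wedge\tau a_2^0\}\qquad\text{or}\qquad g^\circ=g\,1\{e^\omega\le\tau a_1\wedge\tau a_2\}.$$

For real $\omega_1<\omega_2$ put $I=\int_{\omega_1}^{\omega_2}g^\circ$. This is a jointly continuous function of $(\Psi,\zeta_1,\eta_1,\zeta_2,\eta_2)$, and $|I|\le C\bar\eta$ by (9). Subtracting the population statistics at the horizons $e^{\omega_1}$ and $e^{\omega_2}$ shows that $E[1_H(W_1)1_{H'}(W_2)I]\to0$, uniformly over half-spaces with normals in $\mathbb R^S$.

For $z\in\mathbb R^2$, the variable $z^{\mathrm T}\eta_i$ is a linear function of $W_i$ with coefficients in $\mathbb R^S$. A smooth compactly supported function on $\mathbb R$ is a signed mixture of indicators of half-lines, with finite total mass. For two such functions $\chi_1,\chi_2$, uniform integrability therefore gives, in the limit,

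$$E[\chi_1(z_1^{\mathrm T}\eta_1)\chi_2(z_2^{\mathrm T}\eta_2)I]=0 .$$

Let $\chi_1,\chi_2$ converge boundedly to sines and cosines. Uniqueness of Fourier transforms yields $E[I\mid\eta_1,\eta_2]=0$.

The finite signed measure $B\mapsto E\int1_B(\omega,\eta_1,\eta_2)g^\circ\,d\omega$ thus vanishes on rectangles, so it is zero. Where $g^\circ\ne0$, its sign is determined by the expression in braces in (8) or (7), which depends only on $(\omega,\eta_1,\eta_2)$. Hence $E\int|g^\circ|=0$. Almost surely, that expression vanishes on a half-line, and by analyticity it vanishes on $\mathbb R$.

Take a realization with $\eta_1\ne\eta_2$. Since $\ell>0$, we must have $\delta_1\ne\delta_2$. In case (8), $\ell$ is an exponential function, so $\Psi$ is a multiple of a power. In case (7), integration from $-\infty$ gives

$$e^{-b_1}\Psi(ue^{-\delta_1})=e^{-b_2}\Psi(ue^{-\delta_2})\quad\text{for all }u>0 .$$

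Either way the limit law is semistable, a contradiction.

Finally, the convex set $\{\dot M_S(w):\|w\|\le1\}$ has support function at least $c\|h\|$ on $\mathbb R^S$. It therefore contains the open ball of radius $c$, which proves the last assertion. ■

**Lemma A.3:** *Assume A2 and A4, and let $U_n^*$ be computed from the $O_i^*$. For non-empty $S$, $x\ge1$ and $r>0$, each of the following holds with probability at least $1-e^{-x}$.*

*(a) For all $\gamma\in\mathbb R^S$ and $\alpha\in\mathcal A_S$, $\ |U_n^*-M|(\gamma;\alpha)\le C_0\sqrt{(|S|+x)/n}$, where $C_0$ is absolute.*

*(b) If $S\supseteq S_0$, then for all $h\in\mathbb R^S$ with $\|h\|\le r$ and all $\alpha\in\mathcal A_S$,*

$$|(U_n^*-M)(\gamma_0+h;\alpha)-(U_n^*-M)(\gamma_0;\alpha)|\le C\{r^2+(|S|\log n+x)/n\}.$$

*(c) For all $\gamma$ and $\alpha$, $\ |U_n-U_n^*|\le8\epsilon+4x/n$.*

*The same bounds hold on each half of the sample, with other constants.*

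**Proof:** Write $\pi=P(\Lambda<\log t_1-\log t_2)$ with an independent logistic variable $\Lambda$. Then $k_{\gamma,\alpha}$ is the conditional expectation of a difference of two indicators. Each indicates a Boolean combination of the fixed events $\{T_i=\infty\}$ and of a bounded number of half-spaces in $(W_{1S},W_{2S},\log T_1,\log T_2,\Lambda)$.

These sets have VC dimension at most $C|S|$. Their $L^2(Q)$ covering numbers at radius $\varepsilon$ are thus at most $(C/\varepsilon)^{C|S|}$ for every law $Q$ [25, Section 2.6]. Conditional expectation is an $L^2$ contraction, so the kernels obey the same bound. So do sums, differences and products of a bounded number of kernels. All these constants are absolute.

We use the following consequence of [26, Corollary 5.1] and Talagrand's inequality [27, Chapter 5]. Let a class be bounded by $4$, with uniform covering numbers at most $(C/\varepsilon)^V$, $V\ge1$, and second moments at most $\sigma^2\le16$. Put $B=V\log(C/\sigma)+x$. Then the supremum of its absolute centred sample means has $L^x$ norm at most $C(\sigma\sqrt{B/n}+B/n)$.

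A U-statistic of order $m\le3$ is an average of means of $\lfloor n/m\rfloor$ independent terms [28]. By Minkowski's inequality, the same bound holds for such U-statistics. By Markov's inequality, it holds with probability at least $1-e^{-x}$ after multiplication by $e$.

Taking $\sigma=1$ gives (a), which is trivial when $|S|+x>n$. Taking $\sigma=\min\{4,C\max(r,n^{-1/2})\}$ and using Lemma A.1 gives (b).

For (c), the number $N$ of altered observations satisfies $Ee^N\le e^{2\epsilon n}$. So $N\le2\epsilon n+x$ with probability at least $1-e^{-x}$, and always $|U_n-U_n^*|\le4N/n$. ■

**Proof of Theorem 3.1:** Since $\|\widehat\gamma-\gamma_0\|\le2R$, we may assume $x\le n$. Apply Lemma A.3(a) to each $S$ of size $k$, with $x$ replaced by $x+k\log(ed/k)+k$. The failure probabilities sum to at most $e^{-x}$. Together with part (c), this gives, with probability at least $1-2e^{-x}$ and for all non-empty $S$,

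$$\sup_{\gamma\in\mathbb R^S,\,\alpha\in\mathcal A_S}|U_n-M|\le\mathrm{pen}(|S|)+\varepsilon_n,\qquad \varepsilon_n=C(\sqrt{x/n}+\epsilon).$$

Since $M(\gamma_0;\cdot)=0$, it follows that $D_n(\gamma_0)\le\varepsilon_n+2\,\mathrm{pen}(s)$.

Take $S=\mathrm{supp}(\widehat\gamma)\cup S_0$ in (4); if this set is empty there is nothing to prove. The penalty is increasing and subadditive, so Lemma A.2 gives

$$D_n(\widehat\gamma)\ge c\|\widehat\gamma-\gamma_0\|-\varepsilon_n-2\,\mathrm{pen}(|S|)+2\,\mathrm{pen}(\|\widehat\gamma\|_0)\ge c\|\widehat\gamma-\gamma_0\|-\varepsilon_n-2\,\mathrm{pen}(s).$$

The result follows from $D_n(\widehat\gamma)\le D_n(\gamma_0)+1/n$. Contamination entered only through the bound on $N$, which proves the last assertion. ■

**Lemma A.4:** *Under A1–A4 there is $K_0$ such that, for $K\ge K_0$ and $S\supseteq S_0$, with probability at least $1-Ce^{-x}$,*

$$|\widehat\Delta(S,v,x)-v^{\mathrm T}\gamma_0|\le C_K\min\{1,\sqrt{x/n}+\rho^2\}.$$

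**Proof:** The error never exceeds $2R+K$, so assume $\rho\le1$. It suffices to treat one order of the halves. All the bounds below hold outside an event of probability $Ce^{-x}$.

Lemma A.2 and Lemma A.3(a),(c) give $\|\tilde\gamma-\gamma_0\|\le C\rho$. Lemma A.1 and Lemma A.3(b),(c) then give a constant $C_2$ such that, for all weights $w$ and all unit $h\in\mathbb R^S$,

$$|U^{(1)}(\tilde\gamma+\rho h;w)-U^{(1)}(\tilde\gamma;w)-\rho\,\dot M(w)^{\mathrm T}h|\le C_2\|w\|\rho^2 .$$

Let $K_0=\max(1,C_2,4/c)$, with $c$ from Lemma A.2. Every $w$ with $\|w\|\le K$ and $\dot M_S(w)=v$ is feasible, and such a weight exists. Conversely, feasibility implies $\|\dot M_S(\widehat w)-v\|\le2K^2\rho$. By Lemma A.1,

$$|v^{\mathrm T}(\tilde\gamma-\gamma_0)-M(\tilde\gamma;\widehat w)|\le C_K\rho^2 .$$

Applying Lemma A.3(c) to the second half, we obtain

$$v^{\mathrm T}\tilde\gamma-U^{(2)}(\tilde\gamma;\widehat w)-v^{\mathrm T}\gamma_0=-(U^{(2)*}-M)(\tilde\gamma;\widehat w)+O(C_K\rho^2). \tag{10}$$

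By A4, $(\tilde\gamma,\widehat w)$ is independent of the uncontaminated second half. Hoeffding's inequality for U-statistics [28] bounds the first term on the right by $CK\sqrt{x/n}$. ■

**Proof of Theorem 3.2:** Consider two kinds of triples $(S,J,v)$, and write $k=|J|$.

(i) $S=S_0$, with any $J$ and $v$ allowed in the definition of adequacy. For each $k$ there are at most $(2d)^k$ of these.

(ii) $S\ne S_0$ with $|S|\le s$, $J=S_0\setminus S$ and $v=\mathrm{sgn}(\gamma_{0J})/\sqrt k$. Here $k\ge1$ and $|S\setminus S_0|\le k$. For each $k$ there are at most $d^k(d+1)^k$ of these.

In both cases $S\cup J\supseteq S_0$ and $|S\cup J|\le s+k$. For $x=4k\log(nd)$, the bound of Lemma A.4 is at most

$$C_K\{3\sqrt{x/n}+\epsilon+s\log n/n\}\le\sqrt k\,\lambda_s,$$

provided $C_\lambda$ is large enough. The failure probabilities sum to at most $C\sum_{k\ge1}(2d^2)^k(nd)^{-4k}\le C/n$.

On the complementary event, the triples (i) have $v^{\mathrm T}\gamma_0=0$, so $S_0$ is adequate. The triples (ii) have $v^{\mathrm T}\gamma_0>2\sqrt k\,\lambda_s$, so $\widehat\Delta>\sqrt k\,\lambda_s\ge\sqrt k\,\lambda_{|S|}$. Thus no other set of size at most $s$ is adequate. ■

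**Proof of Theorem 3.3:** By Theorem 3.2 we may take $S=S_0$. With $x=\log n$ we have $\rho^2=o(n^{-1/2})$, and the conclusions in the proof of Lemma A.4 hold with probability tending to one.

The set $\mathcal C=\{\psi_w:\|w\|\le K,\ \dot M_S(w)=v\}$ is convex and non-empty. Let $\psi^*$ be the element of least norm in its $L^2$ closure. It has the three stated properties, and

$$E(\psi-\psi^*)^2\le E\psi^2-\sigma_K^2(v)\qquad\text{for all }\psi\in\mathcal C .$$

We first show that $\sup_{\|w\|\le K}|\widehat\sigma^2(w)-E\psi_w^2|=o_p(1)$. Both terms are quadratic forms in $w$, so it suffices to compare their coefficients uniformly over pairs $(\alpha,\alpha')$. Up to $O((N+1)/n)$, each empirical coefficient is an uncontaminated U-statistic of order three. By the proof of Lemma A.3, it is within $O_p(\sqrt{s/n})$ of its expectation, uniformly in $(\gamma,\alpha,\alpha')$. By Lemma A.1, the expectations at $\tilde\gamma$ and at $\gamma_0$ differ by $O_p(\rho)$.

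All the weights defining $\mathcal C$ are feasible. Hence $E\psi_{\widehat w}^2\le\sigma_K^2(v)+o_p(1)$, where $\widehat w$ is held fixed in the expectation.

Put $z=v-\dot M_S(\widehat w)$, so that $\|z\|=O_p(\rho)$. If $z=0$, let $w'=\widehat w$. Otherwise Lemma A.2 gives $w''$ with $\|w''\|\le K$ and $\dot M_S(w'')=v+z/\|z\|$, and we let

$$w'=\frac{\widehat w+\|z\|w''}{1+\|z\|}.$$

Then $\psi_{w'}\in\mathcal C$ and $|\psi_{w'}-\psi_{\widehat w}|\le4K\|z\|$. It follows that $E(\psi_{\widehat w}-\psi^*)^2=o_p(1)$. This also proves the consistency of $\widehat\sigma^2(\widehat w)$.

Now condition on the first half and apply Hoeffding's decomposition to the U-statistic in (10). Its degenerate part has variance $O(K^2/n^2)$. Its projection is within $O_p(K\rho)$ of $\psi_{\widehat w}$ in $L^2$, by Lemma A.1. Thus (10) equals minus the average of $\psi^*(O_i^*)$ over the second half, plus $o_p(n^{-1/2})$.

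Averaging over the two orders gives the expansion. The summands are bounded, so the central limit theorem applies along every subsequence on which $\sigma_K^2(v)$ converges. This gives the normal approximation. ■

**Proof of Theorem 3.4:** In this proof $a$ and $t$ are evaluated at $\gamma_0$, and $W$ denotes the active covariates. Let $\mathcal G$ be the closure in $L^2\times\mathbb R^{S_0}$ of the linear space of pairs $(\psi_w,\dot M_{S_0}(w))$.

*The target.* Put $e=y/a$. Put $e^{[2]}=y^2/a^2$ for amounts and $e^{[2]}=y(y-1)/a^2$ for counts. In both models $E[e\mid W]=\kappa_1t$ and $E[e^{[2]}\mid W]=\kappa_2t+\kappa_1^2t^2$. Define

$$R_1=e-\kappa_1t,\qquad R_2=e^{[2]}-2\kappa_1te+\kappa_1^2t^2-\kappa_2t .$$

The first residual in (5) is $aR_1$. The second is $a^2R_2$ for amounts and $a^2R_2+aR_1$ for counts.

Multiply the summand of (5) by $(v^{\mathrm T},0,0)$ times the inverse expected Jacobian. This gives a function $\psi=c_1(W)R_1+c_2(W)R_2$, with $c_1,c_2$ bounded and $E\psi^2=\sigma_A^2(v)$. Its expected derivative is zero in $(\kappa_1,\kappa_2)$ and is $v$ in $\gamma$. Derivatives of $c_1,c_2$ do not contribute, because $R_1,R_2$ are conditionally centred. Differentiating $R_1$ and $R_2$, we find that for $h\in\mathbb R^{S_0}$, with $\eta=(\delta,b)$ as above,

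$$E[c_1t]=E[c_2t]=0,\qquad v^{\mathrm T}h=-E\big[c_1t\kappa_1(\delta+b)+c_2t\kappa_2(2\delta+b)\big].$$

We shall show that $(\psi,v)\in\mathcal G$.

*General multipliers.* By the Cramér–Wold theorem for signed measures, the products $1_H(W_1)1_{H'}(W_2)$ span a dense subspace of $L^2(W_1,W_2)$. For a bounded function $B(W_1,W_2)$, consider the projection of the kernel $B\,r_{\gamma_0,u}$, together with the linear form $h\mapsto E[B\int_{-\infty}^{\bar\omega_0}\dot g]$. This pair is continuous in $B\in L^2$, by (9) and $|r_{\gamma_0,u}|\le1$. It therefore belongs to $\mathcal G$.

*Short horizons.* Put $G_i(z)=G(z/a_i,y_i)$. The $a_i$ are bounded below, so for small $u$,

$$(t_1+t_2)\,r_{\gamma_0,u}=\int_0^u\{t_1G_1G_2'-t_2G_1'G_2\}\,dz=u\Pi_1-\tfrac12u^2\Pi_2+o(u^2), \tag{11}$$

where

$$\Pi_1=t_2e_1-t_1e_2,\qquad \Pi_2=t_2e_1^{[2]}-t_1e_2^{[2]}+(t_2-t_1)e_1e_2 .$$

The expansion holds in $L^2$ by dominated convergence, since $|G_i'|\le e_i$, $|G_i''|\le e_i^2$ and $Ee^4<\infty$.

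Write $\delta_{12}=\delta_1-\delta_2$ and $b_{12}=b_1-b_2$. Insert $\Psi'(z)=\kappa_1-\kappa_2z+o(z)$ and $\Psi''(z)=-\kappa_2+o(1)$ in (8). Uniformly in the covariates,

$$(t_1+t_2)\int_{-\infty}^{\log u}\dot g=u\dot\Pi_1-\tfrac12u^2\dot\Pi_2+o(u^2),$$

where

$$\dot\Pi_1=-t_1t_2\kappa_1(\delta_{12}+b_{12}),\qquad \dot\Pi_2=\kappa_1(t_1+t_2)\dot\Pi_1-t_1t_2\kappa_2(2\delta_{12}+b_{12}).$$

The space $\mathcal G$ is closed and linear, so it contains the coefficients of $u$ and of $u^2$. That is, for bounded $B_1,B_2$, the projection of $B_1\Pi_1+B_2\Pi_2$ and the form $h\mapsto E[B_1\dot\Pi_1+B_2\dot\Pi_2]$ make up an element of $\mathcal G$.

*Matching the target.* Choose

$$B_1=\frac{c_1(W_1)-\kappa_1(t_1+t_2)c_2(W_1)}{Et},\qquad B_2=\frac{c_2(W_1)}{Et}.$$

Direct calculation gives

$$E[\Pi_1\mid O_1,W_2]=t_2R_1(O_1),\qquad E[\Pi_2-\kappa_1(t_1+t_2)\Pi_1\mid O_1,W_2]=t_2R_2(O_1).$$

So the conditional expectation of $B_1\Pi_1+B_2\Pi_2$ given $O_1$ is $\psi(O_1)$. Since $\Pi_1$ and $\Pi_2$ are antisymmetric, its conditional expectation given $O_2$ is $-\sum_lE[c_lt]R_l(O_2)/Et=0$.

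In $E[B_1\dot\Pi_1+B_2\dot\Pi_2]$, the terms containing $(\delta_2,b_2)$ also vanish because $E[c_lt]=0$. The remaining terms equal $v^{\mathrm T}h$. Hence $(\psi,v)\in\mathcal G$.

Take weights $w_j$ with $\psi_{w_j}\to\psi$ and $\dot M_{S_0}(w_j)\to v$. By Lemma A.2, adding weights whose norms tend to zero makes $\dot M_{S_0}(w_j)=v$ exactly. Thus $\lim_K\sigma_K^2(v)\le E\psi^2=\sigma_A^2(v)$. ■

**Proof of Theorem 3.5:** (a) Let $P_\gamma$ be the law of one uncontaminated observation. The Kullback–Leibler divergence of the gamma law with shape $t$ and scale $a$ from the standard exponential law is

$$(t-1)\Gamma'(t)/\Gamma(t)-\log\Gamma(t)-\log a+t(a-1).$$

As a function of $\zeta=(\log a,\log t)$, it is smooth, has minimum zero at the origin, and grows at most exponentially. It is therefore at most $C\|\zeta\|^2e^{C\|\zeta\|}$. Since $\zeta$ is Gaussian,

$$\mathrm{KL}(P_\gamma\|P_0)\le C\|\gamma\|^2\qquad\text{for }\|\gamma\|\le1 .$$

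By data processing, the same bound holds for counts.

We use Fano's lemma in the following form [29, Theorem 2.5]. If $m\ge2$ laws each have divergence at most $(\log m)/10$ from a further law, then every test among these $m+1$ laws errs, under one of them, with probability at least an absolute constant.

By [27, Lemma 4.10], there are $m\ge2$ binary vectors of weight $s$, with mutual Hamming distances at least $s/2$ and $\log m\ge cs\log(ed/s)$. Scale them to have norm $c\min\{1,\sqrt{s\log(ed/s)/n}\}$ and add the vector $0$. Fano's lemma gives the first term of the estimation bound. For selection, use $0$ and the $d$ coordinate vectors scaled by $c\min\{1,\sqrt{\log d/n}\}$.

Next let $\gamma$ be a coordinate vector scaled by $c\min(1,\epsilon)$. By Pinsker's inequality, the total variation distance between $P_\gamma$ and $P_0$ is at most $\epsilon$. A maximal coupling then turns a sample from $P_\gamma$ into a sample from $P_0$ within A4, so the two parameters cannot be distinguished. This gives the second term in both bounds. The larger of the two terms is at least half their sum.

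(b) Suppose $\Psi(c_1u)=c_2\Psi(u)$ with $c_1\ne1$. Let $p=q=1$, and let $X=Z$ be uniform on $\{0,1\}$. The map in (1) is invertible, so some $\gamma\ne0$ gives $a=c_1^X$ and $t=c_2^{-X}$. Then $t\Psi(au)=\Psi(u)$ for all $u$. Hence $aL(t)$ has the law of $L(1)$ for both values of $X$, and $P_\gamma=P_0$. ■
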